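# When does a first-order surrogate accelerate the (1+1) evolutionary algorithm on the sphere?

Claude

*Autonomous unpublished manuscript*

## Abstract

The (1+1) surrogate-assisted evolutionary algorithm of Chen, Xie and Zou screens Gaussian mutations with the first-order polynomial that interpolates its last $n+1$ accepted points. An unpromising candidate is evaluated with probability $p$. Their main theorem bounds the effect of the model during a single evaluation of a one-dimensional quadratic. For the sphere function in every dimension $n$, we find the sharp form of that bound and then analyze entire runs, measuring progress by the expected decrease of the logarithmic distance to the optimum. For fixed $p>0$, the best long-run rate over all step-size rules is $1+O(n^{-1/2})$ times the best rate without a surrogate. For fixed $p>0$ and step size $s\|x\|/n$ with bounded $s$, there is a threshold as $n\to\infty$: the speed-up tends to $2/(1+p)$ if $s\sqrt n\to0$, and to $1$ if $s\sqrt n\to\infty$. For $p=0$ and any constant $s$, the long-run rate is zero in every dimension.

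**Keywords:** Theoretical analysis; Surrogate-assisted evolutionary algorithm; Linear interpolation; Convergence rate; Drift analysis

## 1. Introduction

A surrogate-assisted evolutionary algorithm (SAEA) uses a cheap model to decide which candidates deserve an expensive evaluation. Chen, Xie and Zou [4] compared a (1+1)SAEA based on a first-order polynomial model (FOPM) with the plain (1+1)EA. Put $q=(1-p)/(1+p)$. For $f(x)=x^2$ and mutation strength $\sigma$, their Theorem 1 bounds the ratio of the two one-step convergence rates by

$$\left|\frac{R_C^1}{R_C^2}-1\right|\le q\,\frac{1-\mathcal E}{1+\mathcal E},\qquad \mathcal E=\tfrac12e^{-8x^2/\sigma^2}.\tag{1}$$

They observed that the model sometimes helps and sometimes hinders. The bound does not say which effect prevails in a run.

Later analyses take the accuracy of the model as given. Kayhani and Arnold [7] and Yang and Arnold [10] derive speed-ups on the sphere by treating the surrogate as the true value plus a random error. Akimoto [1] proves monotone improvement under a correlation assumption between surrogate and objective. Without a surrogate, the optimal rate over all step-size rules is known from Jebalia, Auger and Liardet [6], and success-based rules have been analyzed by drift methods [2,8]. It is also known that interpolation gradients depend on the conditioning of the sample [3], that neglecting its geometry can spoil convergence [9], and that regression on independent data becomes unstable when the numbers of samples and parameters agree [5]. This last phenomenon motivates our proof. Here, however, the data are dependent, since each model selects the points from which its successors are built. We know of no earlier result that determines the long-run speed-up in the presence of this feedback.

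This paper does so for the algorithm of [4] on the sphere, with no assumption on the accuracy of the model. Theorem 1 replaces (1) by a sharp bound in every dimension, and Theorem 2 gives the exact long-run speed-up for $n=1$ and scale-invariant step sizes. The main results are Theorems 3 and 4. For fixed $p>0$, they locate the step size at which the model stops helping, and they reduce the factor $2/(1+p)$ allowed by one-step reasoning to $1+O(n^{-1/2})$ for the best rate over all step-size rules. Theorem 5 shows that $p=0$, the best value when the model is right, gives rate zero for scale-invariant step sizes.

Section 2 describes the algorithm, Section 3 contains the comparison, and Section 4 concludes.

## 2. The model and the algorithm

### 2.1. The first-order model on the sphere

We minimize $f(x)=\|x\|^2$ on $\mathbb R^n$ and write $\hat x=x/\|x\|$. An *archive* consists of $n+1$ affinely independent nonzero points with distinct function values. Its best point $x$ is the present individual, and the FOPM $f_A$ is the affine function that agrees with $f$ on the archive.

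Let $g$ be the circumcentre of the archive. Since $\|y\|^2-2\langle g,y\rangle$ is constant on the archive,

$$f_A(y)=f(x)+2\langle g,y-x\rangle .$$

The values are distinct, so $g\ne0$. We denote by $\theta\in[0,\pi]$ the angle between $g$ and $x$, that is, between the model gradient and the true gradient.

### 2.2. The (1+1)SAEA

Time $t$ counts precise evaluations after initialization. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$.

**Algorithm 1.** Start from any archive, with best point $x_0$. For $t=0,1,\dots$:

1. Choose $\sigma_t=s_t\|x_t\|/n>0$.
2. Draw $z\sim\gamma$ and put $x'=x_t+\sigma_tz$. If $f_A(x')\ge f(x_t)$, then with probability $1-p$ discard $x'$ and repeat this step.
3. Evaluate $f(x')$. If $f(x')<f(x_t)$, set $x_{t+1}=x'$ and replace the worst archive member by $x'$. Otherwise set $x_{t+1}=x_t$.

The (1+1)EA is the case $p=1$. A *step-size rule* may choose $s_t$ from the whole history, including $\|x_t\|$ and independent randomness. The rule is *scale-invariant* if $s_t\equiv s$.

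The archive conditions persist almost surely. Given the history and $s_t$, the evaluated mutation has law

$$\bigl(1-q\operatorname{sgn}\langle g,z\rangle\bigr)\,\gamma(dz).\tag{2}$$

Let $a_0=x_0,a_1,a_2,\dots$ be the successive distinct individuals. We call the move from $a_i$ to $a_{i+1}$ *step $i$*. While $a_i$ is the present individual, the archive contains $a_{\max(0,i-n)},\dots,a_i$. We write $\theta_i$ for the angle during this period.

## 3. Comparison of the (1+1)SAEA with the (1+1)EA

**Definition 1.** As in [4], $R_C^1$ and $R_C^2$ are the conditional expectations of $\|x_{t+1}\|/\|x_t\|$ for the (1+1)SAEA and the (1+1)EA. The *gain* of a mutation is $G(z)=\log_+(\|x\|/\|x+\sigma z\|)$. For $\sigma=s\|x\|/n$, put

$$\varphi_n(s)=\mathbf E_\gamma G,\qquad \varphi_n^*=\sup_{s>0}\varphi_n(s).$$

For a scale-invariant rule, the *speed-up* after $T$ evaluations is

$$S_T=\frac{\mathbf E\log(\|x_0\|/\|x_T\|)}{T\varphi_n(s)} .$$

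Thus $S_T=1$ for the (1+1)EA, and $\varphi_n^*$ is its optimal rate (cf. [6]).

### 3.1. A single evaluation

**Theorem 1.** *Let $n\ge1$, $p\in[0,1]$, $\sigma>0$ and $\Delta=\mathbf E_\gamma(1-\|x+\sigma z\|/\|x\|)_+$. Then*

$$\left|\frac{R_C^1}{R_C^2}-1\right|\le\frac{q\Delta}{1-\Delta}.$$

*For every $x\neq0$ and $\sigma$, both extreme values are attained by suitable archives. For $n=1$, equality holds for every archive.*

**Proof.** We have $R_C^2=1-\Delta$. By (2), $1-R_C^1$ lies between $(1-q)\Delta$ and $(1+q)\Delta$. A successful mutation has $\langle x,z\rangle<0$, so these values are taken for $\theta=\pi$ and $\theta=0$, respectively. These are the only angles if $n=1$. In any dimension, they are realized by archives on the spheres through $x$ centred at $-x$ and at $2x$, because $x$ is the point of smallest norm on each. □

For $n=1$, let $a=|x|/\sigma$ and let $\Phi$ be the normal distribution function. Then

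$$\Delta=\int_0^{2a}\bigl(1-|1-v/a|\bigr)\Phi'(v)\,dv\le\frac{\min(a,1/a)}{\sqrt{2\pi}} .$$

The true change therefore vanishes as $a\to0$ or $a\to\infty$, whereas the right side of (1) is never below $q/3$.

By (2), the expected gain of an evaluation of the (1+1)SAEA is

$$\varphi_n(s)(1+q\chi),\qquad \chi=-\frac{\mathbf E_\gamma[G\operatorname{sgn}\langle g,z\rangle]}{\varphi_n(s)}\in[-1,1].\tag{3}$$

In what follows, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *With absolute constants, $\|G\|_{L^2(\gamma)}\le Cs/n$, and $\varphi_n(s)\le C\min(s,1/s)/n$ for $n\ge20$. If $s\le K$ and $n\ge n_0(K)$, then, with constants depending on $K$,*

$$\gamma(G>0)\ge c,\qquad \varphi_n(s)\ge cs/n,\qquad |\chi|\le C|\cos\theta|,\qquad 1-\chi\le C\sqrt\theta .$$

**Proof.** Put $X=\langle\hat x,z\rangle$ and $u=s/n$. Then

$$\frac{\|x+\sigma z\|^2}{\|x\|^2}=1+2u\Bigl(X+\frac{s\|z\|^2}{2n}\Bigr),\qquad G\le G_1:=\log_+\frac1{|1+uX|}.$$

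If $uX\ge-1/2$, then $G_1\le2u|X|$. Otherwise $G_1$ vanishes unless $uX\in(-2,-1/2)$, where the density of $uX$ is at most $u^{-1}\Phi'(1/(2u))\le Cu^2$. Hence $\|G_1\|_2\le Cu$.

Success requires $n|X|/\|z\|^2>s/2$. For $n\ge20$, Markov's inequality for the fourth moment bounds its probability by $Cs^{-4}$. Cauchy–Schwarz then gives $\varphi_n(s)\le C/(ns)$.

For $s\le K$, the event $\{X<-K-1,\ \|z\|^2\le2n\}$ has probability at least $c$ for large $n$, and $G\ge u$ on it. This proves the two lower bounds.

Write $\langle\hat g,z\rangle=X\cos\theta+Y\sin\theta$, with $Y$ a standard normal coordinate independent of $X$. The reflection $Y\mapsto-Y$ preserves $G$ and reverses the sign of $\langle g,z\rangle$ unless $|Y|\le|X\cot\theta|$. Thus

$$|\chi|\varphi_n(s)\le|\cot\theta|\,\mathbf E[G_1|X|]\le Cu|\cot\theta|.$$

Together with $|\chi|\le1$, this gives $|\chi|\le C|\cos\theta|$. Finally,

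$$(1-\chi)\varphi_n(s)=2\,\mathbf E_\gamma[G;\ X<0<\langle g,z\rangle]\le2\|G\|_2\sqrt{\theta/2\pi}.\qquad\square$$

### 3.2. Entire runs in one dimension

**Theorem 2.** *Let $n=1$, $p\in[0,1]$, $s_t\equiv s$ and $\kappa=(\Phi(2/s)-\Phi(1/s))/(\Phi(2/s)-\frac12)$. Then*

$$\lim_{T\to\infty}S_T=\frac{2p}{(1+p)\bigl(p(1-\kappa)+\kappa\bigr)} .$$

*The maximum over $p$ is $2/\bigl(1+2\sqrt{\kappa(1-\kappa)}\bigr)$, attained at $p=\sqrt{\kappa/(1-\kappa)}$.*

**Proof.** Let $\pi_0=\Phi(2/s)-\frac12$. The success probability is $(1+q)\pi_0$ if $\theta=0$ and $(1-q)\pi_0$ if $\theta=\pi$. In either case, a successful mutation crosses the origin with conditional probability $\kappa<1/2$. The new angle is $\pi$ after a crossing and $0$ otherwise.

The angle is therefore a two-state Markov chain, with stationary weights proportional to $(1-q)(1-\kappa)$ for $0$ and $(1+q)\kappa$ for $\pi$. Averaging (3) gives $(1-q^2)/(1-q+2q\kappa)$, which is the stated limit. For $p>0$ its reciprocal is $\frac12\bigl(1+p(1-\kappa)+\kappa/p\bigr)$, and minimizing this gives the last claim. □

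In one dimension, the favourable case of [4] thus prevails exactly when $\kappa/(1-\kappa)<p<1$.

### 3.3. The accuracy of the model in high dimension

By Lemma 1, we have to control $\theta_i$. We reveal the points of the archive one at a time and follow the set of all centres that remain possible.

Fix $p\in(0,1]$, $K,D\ge1$ and $\beta\in(0,1]$. An evaluation is *regular* if $\beta\le s_t\le K\beta$, and a step is regular if the evaluation producing it is regular. In this subsection, constants depend only on $p,K,D$, and $n$ exceeds such a constant. In particular, the constants do not depend on $\beta$ or on the step-size rule.

Consider the window $a_{i-n},\dots,a_i$. Put $b=a_{i-n}$ and rescale so that $\|b\|=1$. At stage $j\in\{1,\dots,n\}$ the present individual is $x=a_{i-n+j}$. The stage is *tame* if $\|x\|\ge e^{-D\beta}$.

Let $o$ and $R$ be the circumcentre and circumradius of $a_{i-n},\dots,a_{i-n+j}$ within their affine hull. Let $V$ be the linear space orthogonal to that hull, and $P$ the orthogonal projection onto $V$. The points equidistant from these $j+1$ points form $o+V$, so the current centre $g$ lies in $o+V$. Define

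$$h=o-x,\qquad W_x=\mathbb Rh\oplus V,\qquad W_b=\mathbb R(o-b)\oplus V,\qquad k=n-j+1,$$

$$\Gamma=\|\Pi_{W_b}b\|\le1,\qquad \varrho=\sqrt{R^2+\beta^2},\qquad \alpha=\Gamma+\beta/\varrho,$$

where $\Pi$ denotes orthogonal projection. Both $W_x$ and $W_b$ have dimension $k$. Primes refer to the next stage, reached by $x'=x+\sigma z$.

**Lemma 2.** *(a) Let $j<n$, $N=\langle\hat h,z\rangle$ and $\nu=\bigl(N-\sigma\|z\|^2/(2R)\bigr)\hat h+Pz$. There is a unit vector $v\in W_x$, determined by the present stage, such that*

$$R'^2=R^2+\frac{(RN-\sigma\|z\|^2/2)^2}{\|Pz\|^2},\qquad \Gamma'^2=\Gamma^2\Bigl(1-\frac{\langle v,\nu\rangle^2}{\|\nu\|^2}\Bigr).$$

*(b) At a tame stage,*

$$\|\Pi_{W_x}\hat x\|\le C\alpha,\qquad|\cos\theta|\le C(\alpha+1/\varrho),\qquad|\langle\hat h,\hat g\rangle|\le C(\alpha+\varrho).$$

**Proof.** (a) For $y\in V$, the point $o+y$ is equidistant from $x$ and $x'$ exactly when $\langle h+y,z\rangle=\sigma\|z\|^2/2$, that is, when $\langle h+y,\nu\rangle=0$. Minimizing $\|h+y\|^2=R^2+\|y\|^2$ under this constraint gives $R'^2$.

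Let $\iota:W_x\to W_b$ be the isometry that fixes $V$ and sends $h$ to $o-b$. The space $W_b'$ is spanned by the vectors $o+y-b=\iota(h+y)$ satisfying the constraint. Comparing dimensions gives $W_b'=W_b\cap(\iota\nu)^\perp$. Now choose $v$ with $\Pi_{W_b}b=\Gamma\,\iota v$.

(b) If $R<\beta$, then $\alpha\ge1/\sqrt2$ and the claims are trivial. So let $R\ge\beta$, whence $R\ge\varrho/\sqrt2$. We have $Px=Pb$, and $\|o-x\|=\|o-b\|$ gives

$$\langle h,x\rangle=\langle o-b,b\rangle+(1-\|x\|^2)/2 .$$

Hence $\|\Pi_{W_x}x\|\le\Gamma+D\beta/R$. Since $\|x\|\ge e^{-D}$, we obtain $\omega:=\|\Pi_{W_x}\hat x\|\le C\alpha$.

The remaining claims are trivial if $\omega>1/2$. Otherwise put $H=g-x\in h+V$. Then $\|H\|\ge R$ and $|\langle H,x\rangle|\le\omega\|H\|\|x\|$, so $\|g\|^2\ge(\|x\|^2+\|H\|^2)/2$. The claims follow from

$$|\langle g,x\rangle|\le\|x\|^2+\omega\|H\|\|x\|,\qquad\langle\hat h,g\rangle=\langle\hat h,x\rangle+R.\qquad\square$$

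Let $\mu$ be the law of $z$ at a regular evaluation, conditional on success. Its density with respect to $\gamma$ is proportional to

$$w(z)=\mathbf 1\{\langle\hat x,z\rangle<-s_t\|z\|^2/(2n)\}\,(1-q\operatorname{sgn}\langle g,z\rangle).$$

As $q<1$, Lemma 1 gives

$$\mathbf P(\text{success}\mid\text{history})=\int w\,d\gamma\ge c,\qquad \mu\le M\gamma,\tag{4}$$

with $c$ and $M$ depending only on $p,K$. The next lemma shows that screening hardly changes the second moments that we need.

**Lemma 3.** *For every unit vector $v$,*

$$\bigl|\mathbf E_\mu\langle v,z\rangle^2-1\bigr|\le C\Bigl(|\langle v,\hat x\rangle|+\min\{|\cos\theta|,|\langle v,\hat g\rangle|\}+n^{-1/2}\Bigr)^{1/2}.$$

**Proof.** Call the bracket $\omega$. By (4), we may assume that it is small. Choose a unit vector $e_1\perp v$ within $C\omega$ of $\hat x$. Then choose a unit vector $e_2$ within $C\omega$ of $\hat g$ that is orthogonal to $e_1$ or to $v$, according to which term attains the minimum. Put

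$$w_0(z)=\mathbf 1\{\langle e_1,z\rangle<-s_t/2\}\,(1-q\operatorname{sgn}\langle e_2,z\rangle).$$

Turning the normal of a half-space by $O(\omega)$ changes it by Gaussian measure $O(\omega)$. Replacing $\|z\|^2/n$ by $1$ changes the success event by measure $O(n^{-1/2})$, as one sees by discarding $\langle\hat x,z\rangle^2>\sqrt n$ and conditioning on the component of $z$ orthogonal to $x$. Therefore $\|w-w_0\|_{L^2(\gamma)}\le C\sqrt\omega$.

Moreover, $\int w_0(\langle v,z\rangle^2-1)\,d\gamma=0$. If $e_2\perp v$, this follows from independence. If $e_2\perp e_1$, the symmetry $z\mapsto2\langle e_1,z\rangle e_1-z$ removes the sign term, and independence applies to what remains. Cauchy–Schwarz and (4) finish the proof. □

We now introduce potentials with a bounded correction $\Psi$, whose decrease pays for the errors in Lemma 3:

$$U=\Gamma^2+\varrho^{-2},\qquad\Psi=\Gamma^{1/2}+(\beta/\varrho)^{1/2}+\frac1{1+\varrho^{1/2}},\qquad F=Ue^{A\Psi},\qquad\tilde F=\varrho^2e^{A\Psi}.$$

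We have $0\le\Psi\le3$. By Lemma 2(a), $U$ and $\Psi$ never increase, whether or not the step is regular.

**Lemma 4.** *There are constants $A>0$ and $k_0$ such that, for a regular evaluation at a tame stage with $k\ge k_0$ and for every $r\ge1$,*

$$\mathbf E_\mu(F'/F)^r\le\exp(-r/k+C_rk^{-5/4}),\qquad\mathbf E_\mu(\tilde F'/\tilde F)\le\exp(1/k+Ck^{-5/4}).$$

**Proof.** With $v$ from Lemma 2(a), put

$$\tau=\frac{\varrho'^2}{\varrho^2}-1,\qquad\delta_1=\mathbf 1\{R\ge\beta\}\frac{\langle v,\nu\rangle^2}{\|\nu\|^2},\qquad\delta_2=\frac\tau{1+\tau}.$$

Then $\Gamma'^2\le\Gamma^2(1-\delta_1)$ and $\varrho'^{-2}=\varrho^{-2}(1-\delta_2)$.

*1. Gaussian approximation.* Let $\eta=\sigma n/2\in[c\beta,C\beta]$ and

$$Q_1=\langle v,z\rangle-\langle v,\hat h\rangle\eta/R,\qquad Q_2=(RN-\eta)/\varrho .$$

Under $\gamma$, the variable $\|Pz\|^2$ is chi-squared with $k-1$ degrees of freedom. For $k\ge40$, both $k/\|Pz\|^2$ and $\|z\|^2/n$ equal $1+O(k^{-1/2})$ in $L^8(\gamma)$. If $R\ge\beta$, the same holds for $k/\|\nu\|^2$, since $\|\nu\|^2-\|Pz\|^2$ is nonnegative with bounded moments. Lemma 2(a) and Hölder's inequality now give

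$$k\tau=Q_2^2+O(k^{-1/2}),\quad k\delta_2=Q_2^2+O(k^{-1/2}),\quad k\delta_1=Q_1^2+O(k^{-1/2})\ \text{ if }R\ge\beta.\tag{5}$$

These estimates hold in $L^2(\gamma)$, and hence in $L^2(\mu)$ by (4). In particular, $\tau,\delta_1,\delta_2$ have second moments $O(k^{-2})$. From now on, expectations are under $\mu$.

*2. Lower bounds.* Under $\gamma$, each $Q_l$ is a normal variable whose second moment is at least $c$. Thus $\gamma(|Q_l|\le c')\le1/(2M)$ for a sufficiently small constant $c'$, and $\mathbf EQ_l^2\ge c'^2/2$. For $k_0$ large, (5) yields

$$\mathbf E\delta_2\ge c/k,\qquad\mathbf E\delta_1\ge c/k\ \text{ if }R\ge\beta.\tag{6}$$

*3. Leading terms.* Put $\varepsilon=\Gamma^{1/2}+(\beta/\varrho)^{1/2}+\min(\varrho,1/\varrho)^{1/2}$. We have $\mathbf EQ_2^2=\mathbf EN^2+O(\beta/\varrho)$. If $R\ge\beta$, we also have $\mathbf EQ_1^2=\mathbf E\langle v,z\rangle^2+O(\beta/\varrho)$. Apply Lemma 3 to $\hat h$ and to $v$, and use Lemma 2(b) and (5). This gives

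$$|k\mathbf E\tau-1|+|k\mathbf E\delta_2-1|\le C(\varepsilon+k^{-1/4}),\qquad|k\mathbf E\delta_1-1|\le C(\varepsilon+\varrho^{-1/2}+k^{-1/4}).\tag{7}$$

The last bound is trivial if $R<\beta$, because then $\varepsilon\ge1/2$.

Let $Z=(\Gamma^2\delta_1+\varrho^{-2}\delta_2)/U$, so that $U'\le Ue^{-Z}$. The weight of $\delta_1$ satisfies $\Gamma^2/U\le\min(1,\varrho^2)$, so its product with $\varrho^{-1/2}$ is at most $\varepsilon$. Hence

$$k\,\mathbf EZ\ge1-C(\varepsilon+k^{-1/4}).\tag{8}$$

*4. The correction.* We have $(1-\delta)^{1/4}\le1-\delta/4$. Also, the last term of $\Psi$ is $\xi/(1+\xi)$ with $\xi=\varrho^{-1/2}$. This function of $\xi$ is concave, and $\xi/(1+\xi)^2\ge\min(\xi,1/\xi)/4$. It follows that

$$\Psi-\Psi'\ge Y:=\tfrac1{16}\bigl(\delta_1\Gamma^{1/2}+\delta_2(\varepsilon-\Gamma^{1/2})\bigr).$$

By (6), $k\,\mathbf EY\ge c\varepsilon$. (If $R<\beta$, use $\Gamma^{1/2}\le1\le2(\beta/\varrho)^{1/2}$.) Choose $A$ so large that $Ak\,\mathbf EY$ exceeds the terms $C\varepsilon$ in (7) and (8). The lemma then follows from

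$$(F'/F)^r\le e^{-r(Z+AY)},\qquad\tilde F'/\tilde F\le\tau+e^{-AY},$$

the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\mathbf EZ^2+\mathbf EY^2=O(k^{-2})$. □

For $i\ge n$, let $\mathcal T_i$ be the event that $a_i$ exists and $\|a_i\|\ge e^{-D\beta}\|a_{i-n}\|$. On $\mathcal T_i$, all stages of the window are tame. Put

$$\Lambda_i=\sum_{l=1}^{n-1}\frac{\mathbf 1\{\text{step }i-l\text{ is regular}\}}{l+1}.$$

**Lemma 5.** *For every step-size rule, every $i\ge n$ and every $r\ge1$:*

*(a) $\mathbf E[(e^{\Lambda_i}\cos^2\theta_i)^r;\mathcal T_i]\le C_r\beta^{-2r}$.*

*(b) If all evaluations are regular, then $\mathbf E[\sqrt{\theta_i};\mathcal T_i]\le C(\beta\sqrt n)^{1/2}$.*

*(c) The regular steps among $i-n,\dots,i-1$ have total gain above $D_0\beta$ with probability at most $C/n$. Here $D_0\ge1$ and $C$ depend only on $p,K$.*

**Proof.** (a) Step $i-l$ starts from the stage with $k=l+1$. Starting at stage 1, follow $F^r$, multiplied by $\exp(r/k-C_rk^{-5/4})$ for every regular step made with $k\ge k_0$. Set the process to zero when tameness fails, and stop it at stage $n$.

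A failed evaluation changes nothing, and no step increases $F$. By Lemma 4, the process is therefore a nonnegative supermartingale in the time $t$. Its initial value is at most $(2e^{3A}\beta^{-2})^r$. Since $\sum k^{-5/4}<\infty$, Fatou's lemma gives $\mathbf E[(e^{\Lambda_i}U)^r;\mathcal T_i]\le C_r\beta^{-2r}$, with $U$ taken at stage $n$. Finally, $\cos^2\theta_i\le CU$ by Lemma 2(b).

(b) At stage 1 we have $R=\sigma\|z\|/2$, so $\mathbf E\varrho^2\le C\beta^2$ by (4). Iterating the bound for $\tilde F$ gives $\mathbf E[\varrho^2;\text{tame}]\le C\beta^2n$ at $k=k_0-1$. In each of the fewer than $k_0$ remaining steps,

$$(\varrho'/\varrho)^{1/2}\le1+\Bigl(\frac{|N|+K\|z\|^2/n}{\|Pz\|}\Bigr)^{1/2}.$$

This has bounded conditional mean by (4) and Hölder's inequality, because $\dim V\ge1$ implies $\mathbf E_\gamma\|Pz\|^{-2/3}\le C$. Hence $\mathbf E[\varrho^{1/2};\mathcal T_i]\le C(\beta\sqrt n)^{1/2}$ at stage $n$. At that stage $\|g-x\|=R$, so $\theta_i\le\pi R/\|x\|\le C\varrho$.

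(c) By Lemma 1 and (4), a regular step has $\mathbf E_\mu G\le C\beta/n$ and $\mathbf E_\mu G^2\le C\beta^2/n^2$. There are at most $n$ such steps in the window. Their centred gains form a martingale of variance at most $C\beta^2/n$. Apply Chebyshev's inequality. □

### 3.4. Entire runs in high dimension

We use the following consequence of (4). If $\xi_t\ge0$ is determined before evaluation $t$, then

$$\mathbf E\sum_{t<T,\ t\text{ regular}}\xi_t\le C(p,K)\;\mathbf E\sum_{t<T,\ t\text{ regular and successful}}\xi_t.\tag{9}$$

**Theorem 3.** *Let $p\in(0,1]$ and $K\ge1$. There is $C=C(p,K)$ such that, for all $n,T\ge1$, every initial archive and every scale-invariant rule with $0<s\le K$,*

$$|S_T-1|\le C\Bigl(\frac1{s\sqrt n}+\frac nT\Bigr),\qquad 0\le\frac2{1+p}-S_T\le C\Bigl((s\sqrt n)^{1/2}+\frac1n+\frac nT\Bigr).$$

**Proof.** By (3), $1-q\le S_T\le1+q=2/(1+p)$. This settles bounded $n$, so let $n$ be large.

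Take $\beta=\min(s,1)$ and $D=D_0$. All evaluations are regular, so $\Lambda_i\ge\log n-1$, and $\mathbf P(\mathcal T_i^c)\le C/n$ by Lemma 5(c). For $i\ge n$, Lemma 5(a,b) gives

$$\mathbf E|\cos\theta_i|\le\frac C{s\sqrt n},\qquad\mathbf E\sqrt{\theta_i}\le C\Bigl((s\sqrt n)^{1/2}+\frac1n\Bigr).$$

The successes among the first $T$ evaluations are distinct steps with indices $i<T$. Thus (3), Lemma 1 and (9) yield

$$|S_T-1|\le\frac CT\sum_{i<T}\mathbf E|\cos\theta_i|,\qquad1+q-S_T\le\frac CT\sum_{i<T}\mathbf E\sqrt{\theta_i}.$$

The indices $i<n$ contribute at most $Cn/T$. □

For fixed $0<p<1$, the threshold therefore lies at $\sigma/\|x\|\asymp n^{-3/2}$. By Lemma 1, efficient step sizes have order $n^{-1}$, well above it. An adaptive rule might still alternate small steps, which make the model accurate, with large steps that exploit it. The next theorem shows that no such rule improves the leading order of the rate.

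**Theorem 4.** *Let $p\in(0,1]$. There is $C=C(p)$ such that, for all $n,T\ge1$, every initial archive and every step-size rule,*

$$\mathbf E\log\frac{\|x_0\|}{\|x_T\|}\le\Bigl(1+\frac C{\sqrt n}\Bigr)\varphi_n^*\,T+C .$$

*For some scale-invariant rule, the left side is at least $(1-C/\sqrt n)\varphi_n^*T-C$.*

**Proof.** By (3), the left side lies in $[0,2\varphi_n^*T]$, so we may assume that $n$ is large in terms of $p$. Lemma 1 gives $\varphi_n^*\asymp1/n$. It also gives absolute constants $\beta\le1\le K$ such that $\varphi_n(s)\le\varphi_n^*/4$ for $s\notin[\beta,K\beta]$. The last assertion follows from Theorem 3, applied to a near-maximizer of $\varphi_n$.

Let $I$ and $J$ be the sets of indices of the regular and irregular steps made during the first $T$ evaluations. Let $B\ge\mathbf E|J|$ be the expected number of irregular evaluations in this period. An irregular evaluation has expected gain at most $\varphi_n^*/2$. Hence (3), Lemma 1 and (9) give

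$$\mathbf E\log\frac{\|x_0\|}{\|x_T\|}\le\varphi_n^*\Bigl(T-\frac B2+C_1\,\mathbf E\sum_{i\in I}|\cos\theta_i|\Bigr),$$

where $C_1\ge1$ depends only on $p$. It suffices to prove

$$\mathbf E\sum_{i\in I}|\cos\theta_i|\le\frac B{2C_1}+\frac{CT}{\sqrt n}+n.\tag{10}$$

The indices $i<n$ contribute at most $n$. We divide the others into three cases.

*1. The event $\mathcal T_i$ fails.* Take $D\ge2D_0$. Either the regular steps of the window gain more than $D_0\beta$, or its irregular steps gain more than $D\beta/2$. By Lemma 5(c), the expected number of indices of the first kind is at most $CT/n$.

Each step belongs to at most $n$ windows, and the steps in $J$ have expected total gain at most $\varphi_n^*B/2$. The expected number of indices of the second kind is therefore at most $n\varphi_n^*B/(D\beta)$. Fix $D=D(p)$ so that this is at most $B/(6C_1)$.

*2. The index is sparse.* Put $\lambda=1/(12C_1)$. Call $i\in I$ *sparse* if, for some $l\le n-1$, at most $\lambda(l+1)$ of the steps $i-l,\dots,i$ are regular.

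We use the classical covering argument behind the maximal inequality. Select such an interval for the largest sparse index, then for the largest sparse index to the left of that interval, and so on. These disjoint intervals cover all sparse indices. In each of them, the number of regular steps is at most $\lambda/(1-\lambda)\le2\lambda$ times the number of irregular ones. The expected number of sparse indices is thus at most $B/(6C_1)$.

*3. The event $\mathcal T_i$ holds and $i$ is not sparse.* Summation by parts gives $\Lambda_i\ge\lambda\log n-1$. Put

$$\Xi_i=e^{\Lambda_i/2}|\cos\theta_i|\,\mathbf 1_{\mathcal T_i},\qquad\bar\Lambda_i=\sum_{l=1}^{n-1}\frac{\mathbf 1\{i-l\in J\}}{l+1}.$$

Then $\Lambda_i+\bar\Lambda_i\ge\log n-1$ and $\sum_{i\in I,\,i\ge n}\bar\Lambda_i\le|J|\log n$.

If $\bar\Lambda_i\le1$, then $|\cos\theta_i|\le e\,\Xi_i/\sqrt n$. If $\bar\Lambda_i>1$ and $\Xi_i\le n^{\lambda/4}$, then $|\cos\theta_i|\le2n^{-\lambda/4}\bar\Lambda_i$. So in all cases

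$$|\cos\theta_i|\le\frac{e\,\Xi_i}{\sqrt n}+2n^{-\lambda/4}\bar\Lambda_i+\mathbf 1\{\Xi_i>n^{\lambda/4}\}.$$

Lemma 5(a) with $r=1/\lambda$ gives $\mathbf E\,\Xi_i\le C$ and $\mathbf P(\Xi_i>n^{\lambda/4})\le C/\sqrt n$. This case therefore contributes at most $CT/\sqrt n+2n^{-\lambda/4}B\log n$. The last term is at most $B/(6C_1)$ for large $n$.

Adding the three cases proves (10). □

### 3.5. Complete trust in the model

The proof above uses $p>0$ through (4). For $p=0$, the algorithm spends almost all its evaluations in states where success is very unlikely.

**Theorem 5.** *Let $p=0$. For every $n\ge1$, every initial archive and every scale-invariant rule, $S_T\to0$ as $T\to\infty$.*

**Proof.** Theorem 2 covers $n=1$, so let $n\ge2$. Constants may now depend on $n$ and $s$. For an archive $\mathcal A$, let $m_L(\mathcal A)$ be the expectation of the minimum of $L$ and the number of evaluations needed for two successes.

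*1. If the $n$ best points of $\mathcal A$ are linearly independent, then $m_L(\mathcal A)\to\infty$ as $L\to\infty$.*

Suppose that $\theta\ge\pi-\epsilon$, with $\epsilon$ small. A mutation that passes the screen and succeeds satisfies

$$s\|z\|^2/(2n)<-\langle\hat x,z\rangle\le\|z\|\tan\epsilon .$$

Thus $\|z\|\le C\epsilon$ and $|\langle\hat x,z\rangle|\le C\epsilon^2$, and the success probability is at most $C\epsilon^{n+1}$. It is zero if $\theta=\pi$, so we may assume that $\mathcal A$ has $\theta<\pi$.

The $n$ best points span an affine hyperplane $\mathcal H\not\ni0$, with unit normal $u$. The spheres through them have centres $g_\lambda=g+\lambda u$, $\lambda\in\mathbb R$, and meet $\mathcal H$ in a common sphere $\Sigma$. The points have different norms, so this line of centres avoids the origin, and the directions $\hat g_\lambda$ are distinct.

The origin lies inside the sphere with centre $g_\lambda$ exactly when $2\langle g_\lambda,x\rangle-\|x\|^2<0$. This expression is a nonconstant affine function of $\lambda$. When it is negative, the point $y_\lambda$ of smallest norm on that sphere is a negative multiple of $g_\lambda$. We claim that some $y_\lambda\notin\mathcal H$ lies in the open set

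$$O=\{y:\|y\|<\|x\|,\ \langle g,y-x\rangle<0\}$$

of possible next individuals.

- If $\langle g,x\rangle>0$, then $0\in O\setminus\mathcal H$. As the affine expression increases to zero, $y_\lambda\to0$, which proves the claim.
- If $\langle g,x\rangle\le0$, then $y_0$ is defined, and $y_0\ne x$ because $\theta<\pi$. Hence $2\langle g,y_0-x\rangle=\|y_0\|^2-\|x\|^2<0$, and $y_\lambda\in O$ for all small $|\lambda|$. If $y_\lambda\in\mathcal H$, then $y_\lambda$ minimizes the norm on $\Sigma$. This minimizer is unique, since $\|\cdot\|^2$ is a nonconstant affine function on $\Sigma$. So $y_\lambda\in\mathcal H$ for at most one $\lambda$.

Accepting this $y_\lambda$ would produce the centre $g_\lambda$ and the angle $\pi$. Off $\mathcal H$, the new centre depends smoothly on the accepted point, which has a positive continuous density on $O$. The next angle is therefore at least $\pi-\epsilon$ with probability at least $c(\mathcal A)\epsilon^n$. The expected wait for the second success is at least $c(\mathcal A)/\epsilon$ for all small $\epsilon$, so it is infinite.

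*2. Uniformity in the archive.* Rotate and rescale so that $x$ is a fixed unit vector. After $n$ successes, the archive is a fixed function of the accepted mutations $z_1,\dots,z_n$. For $\gamma^{\otimes n}$-almost every sequence, its last $n$ points are linearly independent.

Fix an integer $m\ge1$. Let $\mathcal N_L$ be the set of sequences that produce strictly decreasing norms and an archive with $m_L<m$. By part 1, we can choose $L\ge m$ with $(2m)^n\gamma^{\otimes n}(\mathcal N_L)\le1/2$.

There are at most $m^n$ choices for the times of $n$ successes within $m$ evaluations, and each density in (2) is at most $2$. So the probability that the next $n$ successes occur within $m$ evaluations and form a sequence in $\mathcal N_L$ is at most $1/2$. Consequently, from any archive, the number $\Theta$ of evaluations needed for $n+2$ successes satisfies $\mathbf E\min(\Theta,L)\ge m/2$.

*3. Conclusion.* Divide the run into blocks of $n+2$ successes. The truncated lengths $\min(\Theta,L)$ of the blocks started before time $T$ sum to at most $T+L$. The expected number of successes by time $T$ is therefore at most $2(n+2)(T+L)/m$. Since $m$ is arbitrary, it is $o(T)$.

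By Cauchy–Schwarz and Lemma 1, the conditional expected gain of an evaluation is at most $C\,\mathbf P(\text{success}\mid\text{history})^{1/2}$. Jensen's inequality now gives $S_T\to0$. □

## 4. Conclusions and future work

On the sphere, the FOPM can multiply the expected gain of a single evaluation by $2/(1+p)$. For fixed $0<p<1$ and bounded scale-invariant step sizes in high dimension, it sustains this factor only when the steps are far too small to be efficient. At efficient step sizes its gradient is almost orthogonal to the true one, and no step-size rule improves the optimal rate by more than a factor $1+O(n^{-1/2})$. With $p=0$, every scale-invariant rule has rate zero.

The constants in Theorems 3 and 4 are not explicit, and we have not shown that the error $n^{-1/2}$ in Theorem 4 is best possible. Adaptive rules with $p=0$ remain open. We have also not treated other objectives, such as the Rastrigin function considered in [4]. Our proofs use exact interpolation of $n+1$ accepted points, so it would be useful to determine whether regularization or a larger archive restores a constant-factor gain.
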